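# Squared soft projections optimally recover the behavioral projector under bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the projector onto a linear behavior, which is the solution map of unconstrained predictive control, can be recovered from data with energy-bounded noise. Sasfi, Eising, and Dörfler penalize the squared residual of a soft projection and interpret the square as a second-order filter. We ask whether a higher order, or any other use of the data, gives a smaller worst-case error, and show that it does not. First, consider a unit cost weight, noise of spectral norm at most $\epsilon$, and exciting noise-free data whose nonzero singular values are at least $s\ge 2\epsilon$. An explicit tuning then has error at most $\epsilon/s$. For records above an explicit length, no method has a smaller worst-case error, even if it knows the order and exploits the Hankel structure. Second, the square is essentially the only spectral penalty that attains this value for every $s>2\epsilon$ when only its weight is retuned. Third, for arbitrary cost weights and noise energy bounds, a data-dependent version attains the Chebyshev radius of the projectors onto all consistent subspaces of the true dimension, whenever this radius lies strictly between $0$ and $1/2$. For nearly white noise with a tight bound, its softening parameter is negative. Finally, we give a backward error bound under convex constraints.

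## I. Introduction

Over a finite horizon, the trajectories of a linear time-invariant (LTI) system form a subspace, which is spanned by sufficiently rich noise-free data [2]. Predictive control with a quadratic cost projects a target trajectory onto this subspace. Noisy data typically span the whole space, so data-enabled predictive control (DeePC) [3] replaces membership in the subspace by a penalty. Several penalties have since been designed and interpreted [4]–[6].

Sasfi, Eising, and Dörfler [1] construct such penalties from the soft projections of [7], and bound the distance between the soft and the true projector. They propose a first-order penalty, which generalizes DeePC, and a squared one. The latter separates the singular values of the data more sharply and performs better in their case study. This suggests that a third or fourth power could be better still. Existing optimality results do not decide the matter. The lower bounds of [8] concern expected cost under stochastic noise. Perturbation bounds for singular subspaces [9]–[11] and gap bounds for behaviors [12] concern estimates that are themselves subspaces. Closest to our work, [13] finds the Chebyshev centers of matrix sets defined by a quadratic matrix inequality. Those sets of model parameters are convex and centrally symmetric, which sets of projectors generally are not. Regularization is also known to produce Chebyshev centers in linear recovery problems [14].

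We ask which penalty is best, and find that it is the square. For a unit cost weight and given noise and signal levels, it attains the exact minimax error among all methods (Theorem 1). This property characterizes it among spectral penalties whose shape does not depend on the signal level. In particular, every other power is strictly worse when the signal level exceeds twice the noise level (Theorem 2). With a data-dependent tuning, the square is also optimal on individual data sets, among methods that must handle every consistent subspace of the true dimension. This holds for any cost weight and noise energy bound, under an explicit eigenvalue condition (Theorem 3). All three results concern the unconstrained solution map, and their upper bounds follow from one matrix identity.

Section II states the problem. Section III proves minimax optimality and uniqueness, and Section IV treats a given data set. Constraints are added in Section V, and Section VI works out two examples.

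## II. Preliminaries

### A. Behavioral predictive control

Consider an LTI system with $m\ge1$ inputs, $q-m\ge1$ outputs, and order $n$. For $L$ larger than the lag, its length-$L$ trajectories form a subspace $\mathcal B_L\subset\mathbb R^N$, with $N=qL$ and dimension $d=mL+n<N$. Let $P$ be the orthogonal projector onto $\mathcal B_L$. Following [1], we stack the measured initial trajectory and the reference in a target $r$, and consider

$$\min_{w\in\mathcal B_L\cap\,\mathcal C}\ \|w-r\|_W^2, \tag{1}$$

where $W\succ0$ and $\mathcal C$ is nonempty, closed, and convex. We take $W=I$ except in Remark 2, and $\mathcal C=\mathbb R^N$ except in Section V. The solution is then $Pr$. Norms are Euclidean or spectral.

### B. Soft projections and spectral penalties

The data matrix is $H=X+E\in\mathbb R^{N\times D}$, where the columns of $X$ lie in $\mathcal B_L$ and $E$ is noise. Let $\sigma_1^2\ge\dots\ge\sigma_N^2$ be the eigenvalues of $HH^\top$. The soft projector with parameter $\delta>0$ is $\tilde P_H=I-\delta(HH^\top+\delta I)^{-1}$, and the squared formulation of [1] uses the penalty $\alpha\|(I-\tilde P_H)w\|^2$. We write it as

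$$\min_{w\in\mathcal C}\ \|w-r\|^2+\|K^{-1}w\|^2,\qquad K=\frac{HH^\top+\delta I}{\mu}, \tag{2}$$

with $\mu=\sqrt\alpha\,\delta$. Problem (2) makes sense for any $K\succ0$. Its unconstrained solution is $M_Kr$, where

$$M_K:=(I+K^{-2})^{-1}.$$

More generally, a *spectral penalty* with shape $\phi:[0,\infty)\to[0,\infty]$ and weight $\lambda>0$ is

$$\lambda\sum_{i=1}^N\phi(\sigma_i)(\omega_i^\top w)^2,$$

where $\omega_i$ are orthonormal eigenvectors of $HH^\top$ and $\infty\cdot0=0$. Its solution map is

$$\sum_{i=1}^N f(\sigma_i)\,\omega_i\omega_i^\top,\qquad f(\sigma)=\frac1{1+\lambda\phi(\sigma)}. \tag{3}$$

The shape $\phi(\sigma)=(\sigma^2+\delta)^{-k}$ is the filter of order $k$. DeePC with the squared 2-norm regularizer has $k=1$ and $\delta=0$. The two formulations of [1] have $k=1$ and $k=2$. Truncating the singular value decomposition at a threshold corresponds to a shape with values in $\{0,\infty\}$.

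### C. Worst-case error

A *method* assigns to each $H$ a possibly nonlinear map $F:\mathbb R^N\to\mathbb R^N$ from targets to trajectories. Its error is

$$\operatorname{err}(F,P):=\sup_{r\ne0}\frac{\|F(r)-Pr\|}{\|r\|}.$$

This equals $\|F-P\|$ for linear $F$, and the gap metric if $F$ is an orthogonal projector. In the latter case we speak of a *subspace estimate*.

Given $\epsilon,s>0$, we call the data *admissible* if

$$\operatorname{col}(X)=\mathcal B_L,\qquad \sigma_d(X)\ge s,\qquad \|E\|\le\epsilon, \tag{4}$$

and we set $\rho:=\epsilon/s$. Our minimax lower bounds hold on a smaller class. Fix $m,q,n,L,D$ with

$$0\le n<L,\qquad D\ge(m+1)L+4n. \tag{5}$$

Let $\mathcal H(\epsilon,s)$ consist of the admissible data for which the system has order $n$, $X$ is the depth-$L$ Hankel matrix of one trajectory, and $E$ is the Hankel matrix of one noise sequence. Noise may affect both inputs and outputs.

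## III. Squared soft projections

The next lemma explains why the square is special. It requires $K$ to be large on the behavior and small on its complement, but it needs no upper bound on $K$.

**Lemma 1.** *Let $K\succ0$, let $P$ be an orthogonal projector, and suppose that*

$$u^\top K^{-1}u\le\beta\|u\|^2\ \ \forall u\in\operatorname{col}(P),\qquad v^\top Kv\le\beta\|v\|^2\ \ \forall v\in\ker(P). \tag{6}$$

*Then $\|M_K-P\|\le\beta/2$.*

*Proof.* Put $T=K^{1/2}$, $A=T^{-1}PT^{-1}$, and $C=T(I-P)T$. By (6), $\|A\|=\|T^{-1}P\|^2\le\beta$ and $\|C\|=\|T(I-P)\|^2\le\beta$. Both matrices are positive semidefinite, so $\|A-C\|\le\beta$.

Let $Z=P-M_K$. Since $M_K$ commutes with $T$ and $M_K(K+K^{-1})=K$, we have

$$TZT+T^{-1}ZT^{-1}=(K-C)+A-K=A-C. \tag{7}$$

Let $Zz=\zeta z$ with $z\ne0$. Multiplying (7) by $(Tz)^\top$ on the left and $T^{-1}z$ on the right gives

$$\zeta\left(\|Tz\|^2+\|T^{-1}z\|^2\right)=(Tz)^\top(A-C)T^{-1}z.$$

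The right-hand side has modulus at most $\beta\|Tz\|\|T^{-1}z\|$. Hence $|\zeta|\le\beta/2$, and the claim follows because $Z$ is symmetric. ∎

The step from (7) to the bound is a case of the Corach–Porta–Recht inequality [15]. For lower bounds we use a standard two-point argument.

**Lemma 2.** *Suppose that the orthogonal projectors $P_+$ and $P_-$ leave a plane invariant, and project it onto two lines at angle $2\theta\in(0,\pi/2]$. Then $\max_\pm\operatorname{err}(F,P_\pm)\ge\frac12\sin2\theta$ for every map $F$. If $F$ is an orthogonal projector, this maximum is at least $\sin\theta$.*

*Proof.* A unit vector $r$ in the plane satisfies $\|P_+r-P_-r\|=\sin2\theta$, so the triangle inequality proves the first claim.

For the second, choose unit vectors $u\in\operatorname{col}(P_+)$ and $v\in\ker(P_-)$ with $u^\top v=\sin2\theta$. Define $\theta_1,\theta_2\in[0,\pi/2]$ by

$$\sin\theta_1=\|(I-F)u\|\le\|F-P_+\|,\qquad \sin\theta_2=\|Fv\|\le\|F-P_-\|.$$

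Splitting $u^\top v$ along $F$ and $I-F$ yields $\sin2\theta\le\sin(\theta_1+\theta_2)$. Thus $\max(\theta_1,\theta_2)\ge\theta$. ∎

### A. Minimax error

**Theorem 1.** *Let $\rho=\epsilon/s\le1/2$.*

*(i) Choose $\delta=\epsilon^2$ and $\mu=\epsilon s$ in (2), that is, $\alpha=s^2/\epsilon^2$. Then $\|M_K-P\|\le\rho$ for all admissible data.*

*(ii) Under (5), every method has worst-case error at least $\rho$ on $\mathcal H(\epsilon,s)$. Every subspace estimate has worst-case error at least $\sin(\frac12\arcsin2\rho)>\rho$.*

*Proof.* For (i), we verify (6) with $\beta=2\rho$. If $v\perp\mathcal B_L$, then $H^\top v=E^\top v$, so

$$v^\top Kv\le\frac{2\epsilon^2}{\epsilon s}\|v\|^2=2\rho\|v\|^2.$$

If $u\in\mathcal B_L$, then $u=Xg$ for some $g$ with $\|g\|\le\|u\|/s$. Hence $u=Gz$, where

$$G=\begin{bmatrix}H&\epsilon I\end{bmatrix},\qquad z=\begin{bmatrix}g\\-Eg/\epsilon\end{bmatrix},\qquad \|z\|^2\le\frac{2\|u\|^2}{s^2}.$$

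Since $G^\top(GG^\top)^{-1}G\preceq I$, we obtain

$$u^\top K^{-1}u=\epsilon s\,u^\top(GG^\top)^{-1}u\le\epsilon s\|z\|^2\le2\rho\|u\|^2.$$

Lemma 1 proves (i).

For (ii), Lemma 3 in the Appendix with $h=0$ provides two systems that generate the same $H$ within $\mathcal H(\epsilon,s)$. Their projectors satisfy the hypothesis of Lemma 2 with $\sin2\theta=2\rho$. ∎

The tuning has a direct meaning: $\delta$ is the noise energy and $\alpha$ is the signal-to-noise energy ratio. Unlike the bound in [1, Theorem 1], the error does not depend on $\|X\|$. Part (i) uses neither the order nor the Hankel structure. By part (ii), using them cannot lower the worst-case error, for instance through system identification or structured low-rank approximation.

**Remark 1.** For $\rho>1/2$, the minimax error under (5) is $1/2$. Indeed, $\mathcal H(\epsilon,s)$ contains $\mathcal H(s/2,s)$, and the map $F(r)=r/2$ always has error $1/2$. Theorem 1 therefore covers the entire range in which the data improve the worst-case guarantee.

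### B. Uniqueness of the square

In Theorem 1, the shape of the penalty depends only on the noise level, and the signal level enters only through the weight. No other shape has this property.

**Theorem 2.** *Fix $\epsilon>0$ and dimensions satisfying (5). Call a spectral penalty optimal at $s$ if its error is at most $\epsilon/s$ on all of $\mathcal H(\epsilon,s)$.*

*(i) Suppose that, for every $s>2\epsilon$, the shape $\phi$ is optimal at $s$ with some weight $\lambda_s>0$. Then there is a constant $c_0>0$ such that*

$$\phi(\sigma)=\frac{c_0}{(\sigma^2+\epsilon^2)^2}\qquad\text{for all }\sigma\notin\{0,\epsilon\}.$$

*(ii) Fix one $s>2\epsilon$. The shape $(\sigma^2+\delta)^{-k}$, with $k>0$, $\delta\ge0$, and weight $\lambda>0$, is optimal at $s$ if and only if*

$$k=2,\qquad\delta=\epsilon^2,\qquad\lambda=\epsilon^2s^2.$$

The proof is given in the Appendix. Part (i) assumes no monotonicity or regularity of $\phi$. Part (ii) shows that passing from first to second order improves on every first-order tuning, including DeePC, whereas passing to any higher order loses optimality. The theorem does not say that the minimax *method* is unique, since other methods may let the shape depend on $s$ or on the data.

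## IV. Optimality on a given data set

A minimax tuning guards against the least informative data. We now fix $H$, drop the signal bound $s$, and allow a general noise bound $EE^\top\preceq\Phi$. The matrix $\Phi\succeq0$ may be singular, as for noise-free inputs.

Let $\mathcal V$ be the set of $d$-dimensional subspaces $V$ for which $H=X+E$ with $\operatorname{col}(X)\subseteq V$ and $EE^\top\preceq\Phi$. We assume that $\mathcal B_L\in\mathcal V$, but we do not require the members of $\mathcal V$ to be shift-invariant. With $P_V$ the orthogonal projector onto $V$, the best guarantee available from these data is the Chebyshev radius

$$R(H):=\inf_F\ \sup_{V\in\mathcal V}\ \operatorname{err}(F,P_V).$$

Let $\Gamma=HH^\top-\Phi$, with eigenvalues $\gamma_1\ge\dots\ge\gamma_N$ and orthonormal eigenvectors $v_i$. For a $d$-dimensional subspace $V$,

$$V\in\mathcal V\iff v^\top\Gamma v\le0\quad\forall v\in V^\perp. \tag{8}$$

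This is a known elimination step, cf. [16]. Necessity follows from $H^\top v=E^\top v$. For sufficiency, let the columns of $U$ be a basis of $V^\perp$. Douglas' lemma [17] states that $AA^\top\preceq BB^\top$ implies $A=BY$ for some $Y$ with $\|Y\|\le1$. It gives $U^\top H=U^\top\Phi^{1/2}Y$, and we take $E=\Phi^{1/2}Y$. In particular, (8) and the Courant–Fischer theorem imply $\gamma_{d+1}\le0$.

**Theorem 3.** *Suppose that $\gamma_d>-\gamma_N>0$, and set*

$$\tau=\sqrt{\frac{-\gamma_N}{\gamma_d}},\qquad \eta=\frac{2\tau^2\gamma_d}{1-\tau^2},\qquad \mu=\frac{\tau(1+\tau^2)\gamma_d}{1-\tau^2}. \tag{9}$$

*Then $K=(HH^\top-\Phi+\eta I)/\mu$ is positive definite, and*

$$\max_{V\in\mathcal V}\|M_K-P_V\|=R(H)=\frac{\tau}{1+\tau^2}.$$

*Every subspace estimate has worst-case error at least $\tau/\sqrt{1+\tau^2}$ on $\mathcal V$. In the remaining cases, $R(H)=1/2$ if $\gamma_d\le-\gamma_N$, and $R(H)=0$ if $\gamma_d>\gamma_N=0$.*

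*Proof.* Let $\beta=2\tau/(1+\tau^2)<1$. By (9), $K=\beta I+\Gamma/\mu$. Its smallest eigenvalue is $\tau$, and its $d$-th largest is $1/\tau$. Thus $K\succ0$.

Fix $V\in\mathcal V$. We may assume that $\Gamma$ is negative definite on $V^\perp$. Otherwise, replace $\Phi$ by $\Phi+\xi I$ and let $\xi\downarrow0$, using that $\tau$ and $K$ are continuous in $\xi$. Then $\gamma_{d+1}<0<\gamma_d$. The second inequality in (6) follows directly from (8).

For the first, we use the argument of the dualization lemma [18]. Let $u\in V$ and $x=\Gamma^{-1}u$, so that $v^\top\Gamma x=0$ for all $v\in V^\perp$. If $x^\top\Gamma x<0$, then $x\notin V^\perp$, and $\Gamma$ is negative definite on the $(N-d+1)$-dimensional space $V^\perp+\mathbb Rx$. This contradicts $\gamma_d>0$. Hence

$$u^\top(K-\beta I)^{-1}u=\mu\,x^\top\Gamma x\ge0. \tag{10}$$

Every eigenvalue $\kappa$ of $K$ lies in $[\tau,\beta)\cup[1/\tau,\infty)$. On this set,

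$$\beta-\frac1\kappa-\frac{1-\beta^2}{\kappa-\beta}=\frac{\beta(\kappa-\tau)(\kappa-1/\tau)}{\kappa(\kappa-\beta)}\ge0.$$

Therefore $\beta I-K^{-1}\succeq(1-\beta^2)(K-\beta I)^{-1}$. Together with (10), this gives $u^\top K^{-1}u\le\beta\|u\|^2$. Lemma 1 now yields $\|M_K-P_V\|\le\tau/(1+\tau^2)$.

For the lower bounds, consider

$$V_\pm=\operatorname{span}\{v_1,\dots,v_{d-1},\,v_d\pm\tau v_N\}.$$

Their complements are spanned by $v_{d+1},\dots,v_{N-1}$ and $v_N\mp\tau v_d$. In this basis, the quadratic form of $\Gamma$ is diagonal, with entries $\gamma_{d+1},\dots,\gamma_{N-1}$ and $\gamma_N+\tau^2\gamma_d=0$. Thus $V_\pm\in\mathcal V$, and Lemma 2 applies with $\tan\theta=\tau$.

If $\gamma_d\le-\gamma_N$, the same construction with $\tau=1$ gives $R(H)\ge1/2$, which $F(r)=r/2$ attains. If $\gamma_d>\gamma_N=0$, then $\Gamma\succeq0$ has rank $d$. In this case (8) forces $V^\perp=\ker\Gamma$, so $R(H)=0$. ∎

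Under the main hypothesis, $d$ is the number of positive eigenvalues of $\Gamma$. The tuning can thus be computed from $H$ and $\Phi$, although the guarantee requires the true dimension to equal this number.

**Remark 2.** The substitution $w\mapsto W^{1/2}w$ extends Theorem 3 to every $W\succ0$, with targets and errors measured in the $W$-norm. The $\gamma_i$ become the eigenvalues of $W^{1/2}\Gamma W^{1/2}$, and the optimal penalty is

$$\mu^2\left\|(HH^\top-\Phi+\eta W^{-1})^{-1}w\right\|^2_{W^{-1}}.$$

The result remains exact however ill-conditioned $W$ is. For general $W$, this penalty differs from that of [1], which keeps the unweighted soft projector.

**Remark 3.** The subspace bound in Theorem 3 is attained by the projector $\hat P$ onto $\operatorname{span}\{v_1,\dots,v_d\}$. Indeed, a unit vector $v\in V^\perp$ satisfies

$$0\ge v^\top\Gamma v\ge\gamma_d\|\hat Pv\|^2+\gamma_N\left(1-\|\hat Pv\|^2\right),$$

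and $\|\hat P-P_V\|=\|\hat P(I-P_V)\|$ because the ranks agree. The optimal soft map therefore improves on the best subspace by exactly the factor $\sqrt{1+\tau^2}$. This is close to $1$ for accurate data and approaches $\sqrt2$ for barely informative data.

### A. Negative softening

For $\Phi=\epsilon^2I$, the matrix $K$ in Theorem 3 has exactly the form (2), with

$$\delta=\eta-\epsilon^2=\frac{\epsilon^2(\sigma_d^2+\sigma_N^2)-2\sigma_d^2\sigma_N^2}{\sigma_d^2+\sigma_N^2-2\epsilon^2}. \tag{11}$$

The data are informative, in the sense that $R(H)<1/2$, when $\epsilon^2$ is below the arithmetic mean of $\sigma_d^2$ and $\sigma_N^2$. At the geometric mean, (11) gives the minimax value $\delta=\epsilon^2$. Below the harmonic mean, it gives $\delta<0$.

Subtracting noise energy is familiar from total least squares and bias compensation [19], [20]. Theorem 3 specifies an optimal amount for the projector. The next result shows that the sign matters.

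**Corollary 1.** *Let $D\to\infty$, and suppose that $HH^\top/D\to\Sigma+\nu I$, where $\nu>0$, $\Sigma\succeq0$, and $\operatorname{col}(\Sigma)=\mathcal B_L$. Suppose also that the noise bounds satisfy $\epsilon>\|E\|$ and $\epsilon^2/D\to\nu$. Then the tuning (9) with $\Phi=\epsilon^2I$ satisfies*

$$\|M_K-P\|\to0,\qquad\delta/D\to-\nu.$$

*In contrast, for fixed $k>0$, the error of the filter of order $k$ stays bounded away from zero for all, possibly data-dependent, choices of $\lambda>0$ and $\delta\ge0$.*

*Proof.* We have $\Gamma/D\to\Sigma$, and $\gamma_N<0$ because $\epsilon>\|E\|$. Hence Theorem 3 applies for large $D$, with $\tau\to0$ and $\eta/D\to0$.

For the second claim, let $e$ be the error of the filter (3), and assume $e<1$. Weyl's inequality gives $f(\sigma_d)\ge1-e$ and $f(\sigma_{d+1})\le e$. Since $f/(1-f)=(\sigma^2+\delta)^k/\lambda$ and $\delta\ge0$,

$$\left(\frac{1-e}{e}\right)^2\le\left(\frac{\sigma_d^2+\delta}{\sigma_{d+1}^2+\delta}\right)^k\le\left(\frac{\sigma_d}{\sigma_{d+1}}\right)^{2k}.$$

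Consequently,

$$e\ge\frac{\sigma_{d+1}^k}{\sigma_d^k+\sigma_{d+1}^k}, \tag{12}$$

and the right-hand side has a positive limit. ∎

## V. Constrained control

The tunings above do not depend on $\mathcal C$. Their guarantees carry over to constrained problems as a backward error: up to a small translation, (2) solves the model-based problem exactly.

**Proposition 1.** *Let $K\succ0$ and $\|M_K-P\|\le e$. Let $w^\star$ solve (2), and define $z=(I+K^{-2})w^\star$ and $\Delta=(M_K-P)z$. Then $\|\Delta\|\le e\|z\|$, and $w^\star-\Delta$ solves (1) with $\mathcal C$ replaced by $\mathcal C-\Delta$. If $\mathcal C$ contains the ball of radius $b>0$ about the origin, then*

$$\|\Delta\|\le e\left(\|r\|+\frac{\|r\|^2}{4b}\right).$$

*Proof.* We have $w^\star=M_Kz$ and $w^\star-\Delta=Pz$. By optimality, $p=r-z$ is normal to $\mathcal C$ at $w^\star$, and hence to $\mathcal C-\Delta$ at $Pz$. Since $r-Pz=p+(I-P)z$, every $w\in\mathcal B_L\cap(\mathcal C-\Delta)$ satisfies $(r-Pz)^\top(w-Pz)\le0$. This proves the first claim.

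If $\mathcal C$ contains the ball, normality gives

$$b\|p\|\le p^\top w^\star=(r-z)^\top M_Kz\le\tfrac14r^\top M_Kr\le\tfrac14\|r\|^2.$$

The bound follows from $\|z\|\le\|r\|+\|p\|$. ∎

One can take $e=\rho$ under Theorem 1 and $e=R(H)$ under Theorem 3. Without constraints, $z=r$ and those bounds are recovered. We do not claim optimality when constraints are active.

## VI. Case study

We first illustrate Theorems 1 and 2 with $N=2$, $d=1$, $\epsilon=2$, and $s=5$, so that the minimax error is $0.4$. The data $H=\operatorname{diag}(4,1)$ are explained by both

$$X_\pm=\begin{bmatrix}4&\pm2\\\pm2&1\end{bmatrix}.$$

The only diagonal map within $0.4$ of both projectors is $\operatorname{diag}(0.8,0.2)$. The squared penalty with $\delta=4$ and $\mu=10$ produces this map, and DeePC does so only for $\lambda=4$. However, $H=\operatorname{diag}(3,2)$ with $X=\operatorname{diag}(5,0)$ is also admissible. There, DeePC with $\lambda=4$ has error $0.5$, while the squared penalty has error $16/41\approx0.39$.

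Next, consider data with white noise and a nearly tight bound: $\sigma_d^2=200$, $\sigma_{d+1}^2=\sigma_N^2=99$, and $\epsilon^2=100$. Theorem 3 gives $\tau=0.1$, $\mu\approx10.20$, and $\delta\approx-97.98$. Table I compares the worst-case errors. Allowing a negative $\delta$ lowers the error by a factor of more than four relative to any tuning of DeePC.

| Method | Worst-case error on $\mathcal V$ | Source |
|---|---|---|
| First order, including DeePC, any $\delta\ge0$ | $\ge0.412$ | (12) |
| Squared penalty, any $\delta\ge0$ | $\ge0.331$ | (12) |
| Best subspace estimate | $0.0995$ | Remark 3 |
| Squared penalty with tuning (9) | $0.0990$ (optimal) | Theorem 3 |

*Table I: Errors in the second example.*

## VII. Conclusion

We showed that the squared soft projection attains the exact minimax error for recovering the behavioral projector under bounded noise, and that this property singles it out among spectral penalties of fixed shape. With a data-dependent and possibly negative softening parameter, it also attains the Chebyshev radius over the consistent subspaces of the true dimension. It remains open how much shift invariance can reduce that radius on a particular data set, and which penalties are optimal under active constraints or in closed loop.

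## Appendix

The lower bound in Theorem 1 and the proof of Theorem 2 use the following family of systems. Its member with $h=0$ is built from the familiar extremal configuration of the $\sin2\theta$ theorem [9].

**Lemma 3.** *Assume (5) and $\rho\le1/2$. For $h\in(-1,1)$, put*

$$c=\sqrt{1-4\rho^2(1-h^2)},\qquad x_1=\frac{s(1+c)}2+\epsilon h,\qquad x_2=s-x_1.$$

*There are two instances in $\mathcal H(\epsilon,s)$ with the same $H$, and a plane invariant under $HH^\top$ and both projectors. On this plane, $HH^\top$ equals $\operatorname{diag}(x_1^2,x_2^2)$, and the projectors equal*

$$\Pi_\pm=\begin{bmatrix}(1+c)/2&\pm\rho\sqrt{1-h^2}\\ \pm\rho\sqrt{1-h^2}&(1-c)/2\end{bmatrix}.$$

*Proof.* The matrices $\Pi_\pm$ are symmetric with trace one and determinant zero, so they are rank-one projectors. Their ranges are lines with nonzero slopes $g_\pm=\pm2\rho\sqrt{1-h^2}/(1+c)$. Moreover,

$$E_\pm=\epsilon\begin{bmatrix}h&\mp\sqrt{1-h^2}\\ \mp\sqrt{1-h^2}&-h\end{bmatrix}$$

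has norm $\epsilon$, and $s\Pi_\pm+E_\pm=\operatorname{diag}(x_1,x_2)$.

Consider the order-$n$ systems whose first input and first output satisfy $y_t=g_\pm u_{t-n}$. The other inputs have no effect, and the other outputs are zero. Time runs over $1,\dots,D+L-1$. Let $\mathbf 1_t$ be the unit pulse at time $t$. In row $i$ of a Hankel matrix, this pulse appears in column $t-i+1$, if that column exists.

Set $t_1=L+n$ and $t_2=2(L+n)$. To a $2\times2$ matrix $A$, associate the signals

$$u=A_{11}\mathbf 1_{t_1}+A_{12}\mathbf 1_{t_2},\qquad y=A_{21}\mathbf 1_{t_1+n}+A_{22}\mathbf 1_{t_2+n}.$$

The noise is the signal associated with $E_\pm$. The noise-free signal is the one associated with $s\Pi_\pm$, plus the following pulses of height $s$:

- if $n\ge1$, one in $y$ at time $n$ and one in $u$ at time $D+L-n$;
- for $j=1,\dots,m-1$, one in input $j+1$ at time $(j+2)L+3n$.

This is a trajectory of the system. Indeed, $y_n$ is set freely by the initial state, and the late pulse in $u$ acts only after the record ends. The measured signal is the same for both signs.

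The signals associated with $A$ occupy columns $n+1,\dots,2L+3n$. Among their entries, those in rows $u_i$ and $y_{i+n}$ lie in columns $t_1-i+1$ and $t_2-i+1$. These column pairs are disjoint for different $i\in\{1-n,\dots,L\}$. The pulses of the other inputs occupy the next $(m-1)L$ columns. The two remaining pulses occupy the first and last $n$ columns, in rows $y_1,\dots,y_n$ and $u_{L-n+1},\dots,u_L$, respectively. By (5), all these column ranges are disjoint.

After a common permutation of rows and columns, $X$, $E$, and $H$ are therefore block diagonal, with the following blocks:

- For $i=1,\dots,L-n$, the rows $(u_i,y_{i+n})$ carry $s\Pi_\pm$ in $X$ and $E_\pm$ in $E$.
- There are $2n+(m-1)L$ single rows, of norm at least $s$ in $X$ and at most $\epsilon$ in $E$.
- All other rows vanish.

Thus $\|E\|=\epsilon$, and $X$ has rank $mL+n$ with $\sigma_d(X)=s$. In particular, $\operatorname{col}(X)=\mathcal B_L$. The coordinate plane of $(u_1,y_{n+1})$ has the stated properties. ∎

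*Proof of Theorem 2.* By scaling, we may take $\epsilon=1$. Write $s=a+1/a$ with $a>1$, and suppose that the penalty with filter $f=1/(1+\lambda_s\phi)$ is optimal at $s$.

*Step 1: consequences of optimality at one $s$.* In Lemma 3,

$$x_1=\frac s2+\sqrt{\frac{s^2}4-1+h^2}+h.$$

This is smooth in $(a,h)$, and at $h=0$ it has value $a$ and $h$-derivative $1$. For small $|\xi|$, we can therefore choose $h=O(\xi)$ with $x_1=a+\xi$ and $x_2=1/a-\xi>0$. Here and below, the constants are uniform for $a$ in compact subsets of $(1,\infty)$. Put

$$p_0=\frac{f(x_1)+f(x_2)-1}2,\qquad p_1=\frac{f(x_1)-f(x_2)-c}2.$$

Optimality on the invariant plane requires

$$\left\|\operatorname{diag}(f(x_1),f(x_2))-\Pi_\pm\right\|=|p_0|+\sqrt{p_1^2+\rho^2(1-h^2)}\le\rho.$$

It follows that

$$|p_1|\le\rho|h|,\qquad |p_0|\le\rho\left(1-\sqrt{1-h^2}\right)\le\rho h^2. \tag{13}$$

At $h=0$, this gives $f(a)=a/s$ and $f(1/a)=1/(as)$, that is,

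$$\lambda_s\phi(a)=a^{-2},\qquad\lambda_s\phi(1/a)=a^2. \tag{14}$$

Let $\ell=\log\phi=\log\frac{1-f}{f}-\log\lambda_s$. By (14),

$$\ell(1/a)-\ell(a)=4\log a. \tag{15}$$

By (13), $f(a+\xi)=f(a)+O(\xi)$ and $f(1/a-\xi)=1-f(a+\xi)+O(\xi^2)$. The function $\log\frac{1-f}{f}$ is smooth on $(0,1)$ and changes sign under $f\mapsto1-f$. Hence

$$\ell(a+\xi)-\ell(a)=O(\xi), \tag{16}$$

$$\ell(a+\xi)+\ell(1/a-\xi)-\ell(a)-\ell(1/a)=O(\xi^2). \tag{17}$$

If $\ell$ is differentiable at $a$ and $1/a$, then (17) implies

$$\ell'(a)=\ell'(1/a). \tag{18}$$

*Step 2: part (i).* Step 1 now applies to every $a>1$. By (14), $\ell$ is finite on $(0,1)\cup(1,\infty)$. By (16), it is locally Lipschitz on $(1,\infty)$, and thus differentiable almost everywhere there. If it is differentiable at $a$, then (15) shows that it is differentiable at $1/a$, with

$$-a^{-2}\ell'(1/a)-\ell'(a)=4/a.$$

Combining this with (18) gives $\ell'(a)=-4a/(1+a^2)$ for almost every $a>1$. Integration yields $\phi(a)=c_0(1+a^2)^{-2}$ on $(1,\infty)$. Finally, (15) gives

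$$\phi(1/a)=a^4\phi(a)=c_0(1+a^{-2})^{-2},$$

which is the same formula on $(0,1)$.

*Step 3: part (ii).* Sufficiency is Theorem 1(i). For necessity, $\ell(\sigma)=-k\log(\sigma^2+\delta)$ is smooth for $\sigma>0$, so (18) reads

$$\frac a{a^2+\delta}=\frac a{1+\delta a^2}.$$

Since $a>1$, this forces $\delta=1$. Equation (15) then becomes $2k\log a=4\log a$, so $k=2$. Lastly, (14) gives $\lambda=a^{-2}(a^2+1)^2=s^2$. Undoing the scaling completes the proof. ∎
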